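\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The asymptotic distribution of the pathwise mean squared displacement: a short proof by dominated convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In particle tracking, the diffusion exponent $\alpha$ is usually estimated from the mean squared displacement (MSD) of a recorded path. For a class of Gaussian processes with stationary increments, Didier and Zhang found the joint limit law of the MSD at lags that grow with the sample size. It is Gaussian for $\alpha\le 3/2$ and of Rosenblatt type for $\alpha>3/2$. We give a short, self-contained proof. After rescaling, the covariance of the increments is bounded by a multiple of $|x-y|^{-1/2}$, whatever the value of $\alpha$. One application of the dominated convergence theorem then gives the limit of every cumulant of order at least three, in all regimes at once. We also correct two normalizations in the original statement. A factor $2\pi$ is missing from the covariance for $\alpha<3/2$, and the logarithm at $\alpha=3/2$ must be $\log(n/h)$, where $n$ is the sample size and $h$ the lag.
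\end{abstract}

\section{Introduction}

A tracer particle in a complex fluid often diffuses anomalously: its position satisfies $EX^2(t)\approx\theta t^\alpha$ with $\alpha\neq1$. Given one path $X(1),\dots,X(n)$, the experimenter computes the pathwise mean squared displacement (MSD)
\begin{equation}\label{e:msd}
\overline\mu_2(h)=\frac1{n-h}\sum_{j=1}^{n-h}\big(X(j+h)-X(j)\big)^2
\end{equation}
at several lags $h$ and reads $\alpha$ off a log-log plot. The power law may emerge only at long times. Error bars therefore require the joint law of \eqref{e:msd} at lags that grow with $n$.

For a fixed lag, the limit theory goes back to Rosenblatt (1961), Taqqu (1975), Dobrushin and Major (1979) and Breuer and Major (1983). Related statistics with growing windows were studied by Giraitis et al.\ (1999) and Abadir et al.\ (2009). The MSD at growing lags is the subject of Theorem 3.1 in Didier and Zhang (2015), which was applied to the detection of fluid heterogeneity by Zhang et al.\ (2018). That theorem distinguishes the regimes $\alpha<3/2$, $\alpha=3/2$ and $\alpha>3/2$.

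The only proof of the theorem that we know is the original one. It writes the $p$-th cumulant as a $p$-fold cyclic sum of covariances. The sum is cut into $2^p$ regions, according to which neighboring indices lie within one lag of each other. The pieces, together with the remainders of a covariance expansion, are then estimated separately for $\alpha<1$, $\alpha=1$, $1<\alpha<3/2$, $\alpha=3/2$ and $\alpha>3/2$. The Gaussian cases could be shortened with the fourth moment theorem (Nualart and Peccati (2005)) or with matrix norm criteria (Viitasaari (2015)), but the Rosenblatt case would still need its own argument.

In this paper, we show that one argument suffices. We view the normalized covariance matrix of the increments as a step function $K_n$ on the unit square. For every $\alpha\in(0,2)$, this function converges off the diagonal and satisfies
\[
|K_n(x,y)|\le C|x-y|^{-1/2}.
\]
The product of these bounds around a cycle of length $p\ge3$ is integrable. Hence all cumulants of order $p\geq 3$ converge by dominated convergence, and no cyclic sum has to be split. The limit law is Gaussian exactly when the pointwise limit of $K_n$ is zero. In that case only the variance remains, and it is a one-dimensional integral.

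The ingredients have precedents. The trace formula for the cumulants is Rosenblatt's approach, which Didier and Zhang also follow. The comparison with fractional Brownian motion in \eqref{e:compare} is a variant of their Lemma A.1, and we prove it afresh. The integrability of the cyclic product is a special case of Lemma 3.3 in Bai and Taqqu (2017), where it is deduced from the power counting theorem of Fox and Taqqu (1987); we give a direct proof. Bai and Taqqu use it to show that generalized Rosenblatt processes become Gaussian at a critical exponent, which is the closest antecedent of our argument. What we add is the observation that the critical kernel dominates the finite-sample kernels in all three regimes.

The theorem as printed in the arXiv version of Didier and Zhang (2015) contains two normalization errors, so it cannot be proved verbatim. We prove the corrected statement under the original assumptions. Remarks \ref{r:2pi} and \ref{r:log} show that both changes are necessary.

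Section \ref{s:prelim} sets out the assumptions and the properties of $K_n$. Section \ref{s:main} states the theorem and compares it with the original. The proofs are in the Appendix.

\section{Preliminaries and assumptions}\label{s:prelim}

The letter $C$ stands for positive constants independent of $n$, and $a_n\sim b_n$ means $a_n/b_n\to1$. Bounds and limits for $m\times m$ matrices are understood entrywise. The two assumptions below are those of Didier and Zhang (2015).

\medskip
\noindent{\sc Assumption (A1)}: for some $\alpha\in(0,2)$ and $C_\alpha\ne0$, the real Gaussian process $X$ is given by
\begin{equation}\label{e:spec}
X(t)=C_\alpha\int_\bbR\frac{e^{itx}-1}{ix}\,\frac{s(x)}{|x|^{\alpha/2-1/2}}\,\widetilde B(dx),\qquad t\in\bbR.
\end{equation}
Here $\widetilde B$ is a Hermitian complex Brownian measure with $E|\widetilde B(dx)|^2=dx$. The complex function $s$ is bounded, and $\big||s(x)|^2-1\big|\le C_0|x|^{\delta_0}$ for $|x|<\varepsilon_0$, where $C_0,\delta_0,\varepsilon_0>0$.
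\medskip

Such a process is centered and has stationary increments. Fix $0<w_1<\dots<w_m$ and put $\mathbf w=(w_1,\dots,w_m)^\top$. The lags are positive integers $h_k=w_kh$, where the integer $h=h(n)$ grows as follows.

\medskip
\noindent{\sc Assumption (A2)}: with $\delta=\min(\alpha/2,\delta_0/2)$,
\[
\frac{h\log^2n}{n}+\frac{n}{h^{1+\delta/2}}\to0,\qquad n\to\infty .
\]

We denote the increments and their covariance matrices by
\[
Y_j(h_k)=X(j+h_k)-X(j),\qquad \gamma(z)=\big(EY_{j+z}(h_k)Y_j(h_l)\big)_{k,l=1,\dots,m},\quad z\in\mathbb Z.
\]
We also set
\[
H=\frac\alpha2,\qquad C_H^2=\frac{H\Gamma(2H)\sin(H\pi)}{\pi},\qquad
\theta=\Big(\frac{C_\alpha}{C_H}\Big)^2,\qquad \tau=\theta\,\frac{\alpha(\alpha-1)}2,
\]
\begin{equation}\label{e:Ghat}
\widehat G_{kl}(\xi)=C_H^2\,\frac{(e^{iw_k\xi}-1)(e^{-iw_l\xi}-1)}{|\xi|^{\alpha+1}}.
\end{equation}

\begin{example}
When $s\equiv1$, the process $X$ is a fractional Brownian motion, with covariance $EX(a)X(b)=\frac\theta2(|a|^\alpha+|b|^\alpha-|a-b|^\alpha)$. The covariance of $X(u+w_k)-X(u)$ and $X(w_l)$ is then
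\begin{equation}\label{e:r}
r_{kl}(u):=\theta\int_\bbR e^{iu\xi}\,\widehat G_{kl}(\xi)\,d\xi
=\frac\theta2\Big(|u+w_k|^\alpha+|u-w_l|^\alpha-|u|^\alpha-|u+w_k-w_l|^\alpha\Big).
\end{equation}
For $|u|>w_m$, the last expression equals $\tau\int_0^{w_k}\!\int_0^{w_l}|u+a-b|^{\alpha-2}\,db\,da$. Thus the matrix function $r=(r_{kl})$ is continuous and
\begin{equation}\label{e:tail}
r(u)=\tau|u|^{\alpha-2}\,\mathbf w\mathbf w^\top+O(|u|^{\alpha-3}),\qquad |u|\to\infty.
\end{equation}
\end{example}

We return to a general $s$. Let $T=n/h$ be the length of the path measured in lags. By (A2), $T\to\infty$, and we take $n$ so large that $T\ge e$. Define
\begin{equation}\label{e:v}
\beta=\min\Big(\frac12,\,2-\alpha\Big),\qquad
v=\begin{cases}T^{-\beta},&\alpha\ne3/2,\\ T^{-1/2}\sqrt{\log T},&\alpha=3/2,\end{cases}
\qquad\text{so that}\quad v\ge T^{-\beta}\ge T^{-1/2}.
\end{equation}
The number $v$ will be the order of the relative fluctuations of the MSD. The step function announced in the Introduction is
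\[
K_n(x,y)=\frac{\gamma(\lceil nx\rceil-\lceil ny\rceil)}{h^\alpha v},\qquad x,y\in(0,1].
\]
The next proposition contains all that we need to know about the covariance.

\begin{proposition}\label{p:kernel}
Under (A1) and (A2), the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] $K_n(x,y)=v^{-1}r\big(T(x-y)\big)+o(1)$, uniformly in $x$ and $y$.
\item[(ii)] There is a constant $C$ such that, for all $x\ne y$,
\[
|K_n(x,y)|\le C|x-y|^{-\beta}\qquad\text{and}\qquad
K_n(x,y)\to\begin{cases}0,&\alpha\le3/2,\\ \tau|x-y|^{\alpha-2}\,\mathbf w\mathbf w^\top,&\alpha>3/2.\end{cases}
\]
\end{itemize}
\end{proposition}

\section{The asymptotic distribution of the MSD}\label{s:main}

Put $N_k=n-h_k$ and
\[
a_{n,k}=\begin{cases}
\sqrt{N_k}\;h_k^{\alpha+1/2},&0<\alpha<3/2,\\
\sqrt{N_k\log(n/h)}\;h_k^2,&\alpha=3/2,\\
N_k^{\alpha-1}\,h_k^2,&3/2<\alpha<2.
\end{cases}
\]
The following is Theorem 3.1 of Didier and Zhang (2015), with the two corrections.

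\begin{theorem}\label{t:main}
Under (A1) and (A2),
\begin{equation}\label{e:main}
\Big(\frac{N_k}{a_{n,k}}\big(\overline\mu_2(h_k)-EX^2(h_k)\big)\Big)_{k=1,\dots,m}\stackrel{d}{\to}\mathbf Z,\qquad n\to\infty,
\end{equation}
where the limit is as follows.
\begin{itemize}
\item[(i)] For $0<\alpha<3/2$, $\mathbf Z$ is centered Gaussian with covariance
\begin{equation}\label{e:Sigma}
\Sigma_{kl}=\frac{2}{(w_kw_l)^{\alpha+1/2}}\int_\bbR r_{kl}^2(u)\,du
=\frac{4\pi}{(w_kw_l)^{\alpha+1/2}}\Big(\frac{C_\alpha}{C_H}\Big)^4\int_\bbR|\widehat G_{kl}(\xi)|^2\,d\xi .
\end{equation}
\item[(ii)] For $\alpha=3/2$, $\mathbf Z$ is centered Gaussian with covariance $\Sigma_{kl}=4\tau^2$ for all $k,l$.
\item[(iii)] For $3/2<\alpha<2$, $\mathbf Z=(R,\dots,R)$ for a Rosenblatt variable $R$. The law of $\mathbf Z$ is the unique one such that, for $\mathbf t$ near the origin,
\begin{equation}\label{e:chf}
Ee^{i\mathbf t^\top\mathbf Z}=\exp\Big\{\frac12\sum_{p=2}^\infty\frac{\big(2i\tau\sum_{k}t_k\big)^p}{p}\,c_p\Big\},
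\end{equation}
where
\[
c_p=\int_{[0,1]^p}|x_1-x_2|^{\alpha-2}|x_2-x_3|^{\alpha-2}\cdots|x_p-x_1|^{\alpha-2}\,d\mathbf x .
\]
\end{itemize}
\end{theorem}

Since $c_p\ge1$, the series in \eqref{e:chf} has a finite radius of convergence. This is why the formula is stated near the origin.

\begin{remark}\label{r:2pi}
The original statement has $2$ where \eqref{e:Sigma} has $4\pi$. Its proof applies Parseval's identity as if $\theta\widehat G$ were the unitary Fourier transform of $r$, whereas \eqref{e:r} carries no factor $(2\pi)^{-1/2}$. As a check, take standard Brownian motion with $m=1$ and $w_1=1$. Then $\gamma(z)=(h-|z|)_+$, and the left-hand side of \eqref{e:main} has variance
\[
\frac{2}{N_1h^3}\sum_{i,j=1}^{N_1}(h-|i-j|)_+^2\to\frac43 .
\]
This agrees with \eqref{e:Sigma}. The printed formula gives $2/(3\pi)$.
\end{remark}

\begin{remark}\label{r:log}
At $\alpha=3/2$, the original statement has $\log N_k$ in place of $\log(n/h)$, with the same limit covariance $4\tau^2>0$. Its proof takes $(\log n-\log h)/\log n$ to converge to $1$. However, (A2) gives $n\le h^{1+\delta/2}$ for large $n$, and $\delta\le3/4$, so that
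\[
\frac{\log(n/h)}{\log n}\le\frac{\delta}{2+\delta}\le\frac3{11}.
\]
Along any subsequence on which this ratio tends to a number $\ell$, Theorem \ref{t:main} shows that the originally normalized vector has a Gaussian limit with covariance $4\tau^2\ell$. Since $\ell\le3/11$, the printed version of (ii) fails for every lag sequence allowed by (A2).
\end{remark}

\begin{remark}
The proof of Theorem \ref{t:main} uses (A2) only through the weaker conditions $h/n\to0$ and $n/h^{1+2\delta}\to0$.
\end{remark}

\section{Conclusion}

The Gaussian and Rosenblatt limits of the pathwise MSD come from the same computation. The rescaled covariance kernel has a majorant common to all diffusion exponents, and its pointwise limit determines the type of the limit law. The relative error of the MSD is of order $v$, which depends on $n$ and $h$ only through $n/h$. In particular, it is the logarithm of $n/h$ that enters at the critical exponent.

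\appendix

\section{Proofs for Section \ref{s:prelim}}

\noindent{\sc Proof of Proposition \ref{p:kernel}}: (i) Put $z=\lceil nx\rceil-\lceil ny\rceil$ and $u=T(x-y)$, so that $|z/h-u|\le1/h$. By \eqref{e:spec} and a change of scale in the frequency variable,
\[
h^{-\alpha}\gamma(z)=\theta\int_\bbR e^{i\xi z/h}\,|s(\xi/h)|^2\,\widehat G(\xi)\,d\xi .
\]
Since $s$ is bounded and $\delta\le\min(\delta_0,1)$, for all $\xi\in\bbR$ we have
\[
\big||s(\xi/h)|^2-1\big|\le C|\xi/h|^\delta,\qquad |e^{i\xi z/h}-e^{i\xi u}|\le\min(2,|\xi/h|)\le2|\xi/h|^\delta .
\]
Comparison with \eqref{e:r} gives
\begin{equation}\label{e:compare}
|h^{-\alpha}\gamma(z)-r(u)|\le Ch^{-\delta}\int_\bbR|\xi|^\delta\,\frac{\min(\xi^2,1)}{|\xi|^{\alpha+1}}\,d\xi\le Ch^{-\delta},
\end{equation}
where the integral is finite because $0<\delta<\alpha<2$. Now divide by $v$. By \eqref{e:v} and (A2), $h^{-\delta}/v\le(n/h^{1+2\delta})^{1/2}\to0$.

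(ii) By (i), and since $|x-y|^{-\beta}\geq1$, it suffices to prove both claims for $v^{-1}r(T(x-y))$. The continuity of $r$, the expansion \eqref{e:tail} and the inequalities $0<\beta\le2-\alpha$ give $|r(u)|\le C|u|^{-\beta}$ for all $u\ne0$. As $v\ge T^{-\beta}$, the bound follows. The limit follows from \eqref{e:tail}, because $T^{\alpha-2}/v$ tends to $0$ for $\alpha\le3/2$ and equals $1$ for $\alpha>3/2$. \hfill$\Box$

\section{Proofs for Section \ref{s:main}}

\noindent{\sc Proof of Theorem \ref{t:main}}: In all three regimes, $a_{n,k}\sim w_k^{\alpha+\beta}nh^\alpha v$. We may therefore replace the left-hand side of \eqref{e:main} by
\[
\mathbf Z_n=\Big(\frac{1}{w_k^{\alpha+\beta}\,nh^\alpha v}\sum_{j=1}^n\big(Y_j^2(h_k)-EY_j^2(h_k)\big)\Big)_{k=1,\dots,m}.
\]
Indeed, $EY_j^2(h_k)\le Ch^\alpha$ by \eqref{e:compare}, so the $h_k$ terms added to the $k$-th sum contribute at most $C/(Tv)\le CT^{-1/2}\to0$ in $L^1$.

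Fix $\mathbf t\in\bbR^m$ and let $D=\diag(t_kw_k^{-\alpha-\beta})$. Then $\mathbf t^\top\mathbf Z_n$ is a centered quadratic form in the Gaussian vector $(Y_j(h_k))_{j\le n,\,k\le m}$. This vector has the block covariance matrix $V_n=(\gamma(i-j))_{i,j\le n}$. The matrix $A_n$ of the form is block diagonal, with $n$ blocks equal to $D/(nh^\alpha v)$. Since $K_n$ is constant on squares of side $1/n$,
\begin{equation}\label{e:trace}
\tr\big[(A_nV_n)^p\big]=\int_{(0,1]^p}\tr\big[DK_n(x_1,x_2)\,DK_n(x_2,x_3)\cdots DK_n(x_p,x_1)\big]\,d\mathbf x,\qquad p\ge2.
\end{equation}
In view of Lemma \ref{l:forms}, we compute the limit $J_p$ of \eqref{e:trace}.

\medskip
\noindent\textit{Dominated convergence.} Suppose that $p\ge3$, or that $p=2$ and $\alpha>3/2$. Then $\beta<1-1/p$. By Proposition \ref{p:kernel}(ii), the integrand in \eqref{e:trace} converges almost everywhere and is bounded by a constant multiple of $|x_1-x_2|^{-\beta}\cdots|x_p-x_1|^{-\beta}$. This function is integrable by Lemma \ref{l:cycle}. Hence
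\begin{equation}\label{e:Jp}
J_p=\begin{cases}0,&\alpha\le3/2,\\ \big(\tau\sum_kt_k\big)^p\,c_p,&\alpha>3/2.\end{cases}
\end{equation}
In the second line we used $\tr[(D\mathbf w\mathbf w^\top)^p]=(\mathbf w^\top D\mathbf w)^p=(\sum_kt_k)^p$, which holds because $\alpha+\beta=2$.

\medskip
\noindent\textit{The variance for $\alpha\le3/2$.} Since $K_n(y,x)=K_n(x,y)^\top$, for $p=2$ the integral \eqref{e:trace} equals $\sum_{k,l}D_{kk}D_{ll}\|(K_n)_{kl}\|^2$, with the norm of $L^2((0,1]^2)$. By Proposition \ref{p:kernel}(i), $\|(K_n)_{kl}\|$ differs by $o(1)$ from the square root of
\begin{equation}\label{e:var}
\frac1{v^2}\int_0^1\!\!\int_0^1r_{kl}^2\big(T(x-y)\big)\,dx\,dy=\frac1{Tv^2}\int_{-T}^T\Big(1-\frac{|u|}T\Big)r_{kl}^2(u)\,du .
\end{equation}
If $\alpha<3/2$, then $Tv^2=1$ and \eqref{e:var} increases to $\int r_{kl}^2$. This is finite by \eqref{e:tail}, and equals $2\pi\theta^2\int|\widehat G_{kl}|^2$ by \eqref{e:r} and Plancherel's theorem. If $\alpha=3/2$, then $Tv^2=\log T$, and \eqref{e:tail} gives $r_{kl}^2(u)=\tau^2w_k^2w_l^2/|u|+O(u^{-2})$ for $|u|\ge1$. Since $\int_1^T(1-u/T)\,du/u=\log T+O(1)$, the expression \eqref{e:var} tends to $2\tau^2w_k^2w_l^2$. In both cases, $J_2=\frac12\mathbf t^\top\Sigma\mathbf t$.

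\medskip
\noindent\textit{The limit law.} For $\alpha\le3/2$, Lemma \ref{l:forms} now gives $\mathbf t^\top\mathbf Z_n\stackrel d\to N(0,\mathbf t^\top\Sigma\mathbf t)$. For $\alpha>3/2$, we have $c_p\le p\,8^{p-1}$ for $p\ge3$ by Lemma \ref{l:cycle}, so Lemma \ref{l:forms} applies again. Let $R$ have the limit law obtained for $\mathbf t=(1,0,\dots,0)^\top$. By \eqref{e:Jp}, $\mathbf t^\top\mathbf Z_n\stackrel d\to(\sum_kt_k)R$ for every $\mathbf t$, and the law of $(R,\dots,R)$ is characterized by \eqref{e:chf}. The Cram\'er--Wold device completes the proof. \hfill$\Box$

\section{Auxiliary results}

\begin{lemma}\label{l:cycle}
Let $p\ge2$ and $0<\beta<1-1/p$, so that $q:=\beta p/(p-1)<1$. Then, with $x_{p+1}=x_1$,
\[
\int_{[0,1]^p}\prod_{i=1}^p|x_i-x_{i+1}|^{-\beta}\,d\mathbf x\le p\Big(\frac2{1-q}\Big)^{p-1}.
\]
In particular, the integral is at most $p\,8^{p-1}$ when $p\ge3$ and $\beta\le1/2$.
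\end{lemma}

\begin{proof}
Let $d_i=|x_i-x_{i+1}|$. If $d_j$ is the largest of these, then $d_j^{-\beta}\le\prod_{i\ne j}d_i^{-\beta/(p-1)}$. Hence the integrand is at most $\sum_{j}\prod_{i\ne j}d_i^{-q}$. Each product runs over the edges of a path. Integrate its variables one at a time, starting from an end of the path, and use $\int_0^1|x-y|^{-q}\,dx\le2/(1-q)$.
\end{proof}

The second lemma is the classical method of moments, written for Gaussian quadratic forms.

\begin{lemma}\label{l:forms}
Let $Q_n=\mathbf Y_n^\top A_n\mathbf Y_n-E\,\mathbf Y_n^\top A_n\mathbf Y_n$, where $\mathbf Y_n$ is a centered Gaussian vector with covariance $V_n$ and $A_n$ is real symmetric. Suppose that $\tr[(A_nV_n)^p]\to J_p$ for each $p\ge2$, and that $|J_p|\le M^p$ for some $M$. Then $Q_n$ converges in distribution to the unique law whose characteristic function near $u=0$ is $\exp\{\frac12\sum_{p\ge2}(2iu)^pJ_p/p\}$.
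\end{lemma}

\begin{proof}
Let $\lambda_j$ be the eigenvalues of $V_n^{1/2}A_nV_n^{1/2}$. Then $Q_n$ has the law of $\sum_j\lambda_j(g_j^2-1)$, with $g_j$ independent standard normal variables. For $p\geq2$, its $p$-th cumulant is therefore
\[
2^{p-1}(p-1)!\sum_j\lambda_j^p=2^{p-1}(p-1)!\,\tr\big[(A_nV_n)^p\big].
\]
Moments are polynomials in cumulants, so each $EQ_n^p$ has a limit $m_p$, and
\[
\sum_{p\ge0}\frac{m_pu^p}{p!}=\exp\Big\{\frac12\sum_{p\ge2}\frac{(2u)^pJ_p}{p}\Big\},\qquad u\in\mathbb C,\quad |u|<\frac1{2M}.
\]
The sequence $(Q_n)$ is tight, and by uniform integrability every subsequential limit has the moments $m_p$. When the series on the left has a positive radius of convergence, at most one law has these moments, and its characteristic function near zero is $\sum_p m_p(iu)^p/p!$ (Billingsley (1995), Theorem 30.1 and its proof).
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

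\item Abadir, K.~M., Distaso, W. and Giraitis, L. (2009), `Two estimators of the long-run variance: beyond short memory', \textit{Journal of Econometrics} \textbf{150}, 56--70.

\item Bai, S. and Taqqu, M.~S. (2017), `Behavior of the generalized Rosenblatt process at extreme critical exponent values', \textit{Annals of Probability} \textbf{45}, 1278--1324. arXiv:1611.02791.

\item Billingsley, P. (1995), \textit{Probability and Measure}, 3rd edn, Wiley, New York.

\item Breuer, P. and Major, P. (1983), `Central limit theorems for non-linear functionals of Gaussian fields', \textit{Journal of Multivariate Analysis} \textbf{13}, 425--441.

\item Didier, G. and Zhang, K. (2015), `The asymptotic distribution of the pathwise mean squared displacement in single particle tracking experiments', arXiv:1507.06567. All numbering and comments above refer to the arXiv text.

\item Dobrushin, R.~L. and Major, P. (1979), `Non-central limit theorems for non-linear functionals of Gaussian fields', \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{50}, 27--52.

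\item Fox, R. and Taqqu, M.~S. (1987), `Central limit theorems for quadratic forms in random variables having long-range dependence', \textit{Probability Theory and Related Fields} \textbf{74}, 213--240.

\item Giraitis, L., Robinson, P.~M. and Surgailis, D. (1999), `Variance-type estimation of long memory', \textit{Stochastic Processes and their Applications} \textbf{80}, 1--24.

\item Nualart, D. and Peccati, G. (2005), `Central limit theorems for sequences of multiple stochastic integrals', \textit{Annals of Probability} \textbf{33}, 177--193.

\item Rosenblatt, M. (1961), `Independence and dependence', in \textit{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, Vol.~2, 431--443.

\item Taqqu, M.~S. (1975), `Weak convergence to fractional Brownian motion and to the Rosenblatt process', \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{31}, 287--302.

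\item Viitasaari, L. (2015), `Sufficient and necessary conditions for limit theorems for quadratic variations of Gaussian sequences', arXiv:1502.01370.

\item Zhang, K., Crizer, K.~P.~R., Schoenfisch, M.~H., Hill, D.~B. and Didier, G. (2018), `Fluid heterogeneity detection based on the asymptotic distribution of the time-averaged mean squared displacement in single particle tracking experiments', arXiv:1805.06295.

\end{list}

\end{document}
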